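# The Size of the Persistence-Guided Graph Sequence in Persistent Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent nonnegative matrix factorization (pNMF) uses one graph Laplacian for each finite $\mathcal H_0$ death value of the data, so its storage and iteration cost depend on the total number $S$ of edges in these graphs. We determine $S$ for $n$ samples with $p$ independent sub-Gaussian features. When $p\gg(\log n)^3$, we obtain exact first-order asymptotics with exponent $8\kappa/(3\kappa+1)$, where $\kappa$ is the kurtosis of the features. Gaussian noise gives $S\approx0.348\,n^{12/5}(\log n)^{-1/5}$. Splitting the samples into finitely many clusters with arbitrary centers preserves the order of growth. Normalizing the columns only replaces $\kappa$ by an effective kurtosis. Centering before normalizing gives $S\sim\zeta(3)\binom n2$, within a factor $1.21$ of the smallest possible size. For Gaussian data, we also find the exponent for every dimension sequence $p(n)$. It rises from $2$ to $12/5$ along an explicit function of $p/\log n$.

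## 1. Introduction

Graph-regularized nonnegative matrix factorization learns a low-rank embedding in which samples joined by an edge stay close [4]. The pNMF model of Zhang and Li [17] replaces the single graph by a sequence. Its scales are the thresholds at which components of the Vietoris–Rips filtration merge, and each scale has its own Laplacian $L_t$ and embedding.

The cost of this construction depends on $m_L:=\sum_t\operatorname{nnz}(L_t)$, which the complexity bounds of [17] leave as a parameter. On one synthetic example with $n=1600$, the authors find sparse storage $195.5$ times smaller than dense storage. Sparsity is plausible, since the $t$-th graph needs only $t$ edges to realize its $t$ mergers.

This leaves two questions: how many edges does the sequence contain, and which property of the data determines that number? To our knowledge, neither has been studied.

We answer both for data with independent features. In high dimension, a sample far from the mean is far from all other samples. It remains isolated long after the central samples have become densely connected, and pNMF stores another copy of that dense core when the sample finally merges. The balance between these effects produces a noninteger exponent.

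Our contributions are the following.

• We prove that, in probability,
$$
S\sim\frac{\Gamma(1+\beta)}{2\sqrt\beta}\,\frac{n^{3-\beta}}{(4\pi\log n)^{(1-\beta)/2}},\qquad \beta=\frac{\kappa+3}{3\kappa+1}.
$$
The features need not be identically distributed, and the formula covers both raw and normalized columns.

• We show that centering and then normalizing the columns gives $S\sim\zeta(3)\binom n2$, whatever the feature distributions. Every dataset with distinct distances has $S\ge\binom n2$.

• We show that neither a fixed number of clusters nor keeping a fixed fraction of the scales restores quadratic size.

• For Gaussian data, we determine the exponent in every dimension. The size is $n^{2+o(1)}$ exactly when $p=o(\log n)$.

Section 2 recalls the graph sequence and earlier work. Section 3 reduces $S$ to a spanning-tree weight, Section 4 proves the size laws, and Section 5 treats the dependence on dimension. Section 6 concludes. The longer proofs are in the supplementary material that follows the references.

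## 2. Preliminaries and Related Work

### 2.1. The Persistence-Guided Graph Sequence

Let $X=[x_1,\ldots,x_n]\in\mathbb R^{p\times n}$ have positive, pairwise distinct distances $r_{ij}:=\|x_i-x_j\|_2$. The positive scales of pNMF are the edge lengths $\varepsilon_1<\cdots<\varepsilon_{n-1}$ of the minimum spanning tree (MST) [17]. Define
$$
\mathcal E_t:=\{\{i,j\}:i<j,\ r_{ij}\le\varepsilon_t\},\qquad S:=\sum_{t=1}^{n-1}|\mathcal E_t|,\qquad M:=\binom n2 .
$$
Thus, $S$ is the sum of the ranks of the MST edges among all distances. Since $t\le|\mathcal E_t|\le M$, and $\mathcal E_t$ is the off-diagonal support of $L_t$,
$$
M\le S\le(n-1)M,\qquad 2S\le m_L\le2S+n^2. \tag{2.1}
$$
With factorization rank $d$, the solver of [17] stores $O(m_L)$ graph entries and spends $O(d^2n^2+dm_L)$ operations on each embedding Hessian–vector product. The graphs enter the model only through their Laplacians, so they may be built from a preprocessed copy of $X$ that is not nonnegative.

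### 2.2. Random Spanning Trees and High-Dimensional Distances

Frieze [6] proved that the MST weight tends to $\zeta(3)$ for independent uniform edge weights. We use the standard expression of this weight as an integral of component counts [2]. For uniform points in a cube of fixed dimension, Aldous and Steele [1] proved that $\sum_t\varepsilon_t^p$ converges. Penrose [12] related the Euclidean and independent models by letting $p\to\infty$ after $n\to\infty$. For uniform points on spheres of growing dimension, Bangachev and Bresler [3] compare the threshold graphs with Erdős–Rényi graphs, and Hu [9] determines the connectivity window. These results make $\zeta(3)$ the natural constant to expect for spherical data. In those models, however, all vertices have essentially the same expected degree.

Unequal degrees in high dimension are known as hubness [11, 14], and centering was proposed as a remedy in [15]. Squared distances with a common endpoint have correlation $(\kappa-1)/(2\kappa+2)$. Heiny, Jiang, Pham, and Qi [7] use this structure, and a linearization of sample correlations like ours, to study maxima. Cantwell et al. [5] threshold the corresponding Gaussian field, computing degrees and simulating components. Hiraoka et al. [8] study persistence diagrams as $p\to\infty$ with $n$ fixed.

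These works do not estimate $S$. Doing so requires component counts with small relative error at thresholds well above the percolation threshold and well below the connectivity threshold.

## 3. Reduction to a Spanning-Tree Weight

Let $x_1,\ldots,x_n,y$ be independent and identically distributed, with $n\ge3$. Let $Z$ be a symmetric function such that $Z_{ij}:=Z(x_i,x_j)$ has a continuous distribution function $F$. In the graph with edges $\{Z_{ij}\le z\}$, let $N(z)$ count edges, let $K(z)$ count components, and let $\mathcal C_i(z)$ be the component of $i$. Set $q(x,z):=\mathbb P(Z(x,y)\le z)$.

If $z_1\le\cdots\le z_{n-1}$ are the MST weights, then $K(z)-1=\#\{t:z_t>z\}$. Hence
$$
T:=\sum_{t=1}^{n-1}F(z_t)=\int\bigl(K(z)-1\bigr)\,dF(z). \tag{3.1}
$$
Given $x_1$, the degree of vertex $1$ is binomial. Since $K=\sum_i|\mathcal C_i|^{-1}$ and $\mathbb E[(1+\operatorname{Bin}(k,q))^{-1}]\le((k+1)q)^{-1}$,
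$$
\mathbb EK(z)=n\,\mathbb E|\mathcal C_1(z)|^{-1},\qquad 
\mathbb E\bigl[|\mathcal C_1(z)|^{-1}\,\big|\,x_1\bigr]\le\min\Bigl\{1,\frac1{nq(x_1,z)}\Bigr\}. \tag{3.2}
$$
The next lemma compares $\sum_tN(z_t)$ with $MT$.

**Lemma 3.1 (Uniform Edge Counts).** *For $0<\delta<1/3$ and $\omega>0$, the event*
$$
(1-3\delta)\Bigl(F(z)-\frac\omega n\Bigr)\le\frac{N(z)}M\le(1+3\delta)\Bigl(F(z)+\frac\omega n\Bigr)\quad\text{for all }z \tag{3.3}
$$
*fails with probability at most $10/(\delta^3\omega)$. Suppose also that $\mathbb Eq(x_1,z)^2=O(n^{-2})$ whenever $nF(z)$ is held at a fixed positive value. Then the failure probability tends to zero for fixed $\delta$ and $\omega$.*

*Proof.* Only edges sharing a vertex are dependent, so
$$
\operatorname{Var}\frac{N(z)}M\le\frac{F(z)}M+\frac4n\,\mathbb Eq(x_1,z)^2\le\frac{5F(z)}n .
$$
For each $j\ge0$ with $u_j:=\omega(1+\delta)^j/n<1$, choose a threshold at which $F=u_j$. By monotonicity, (3.3) holds if $|N/M-u_j|\le\delta u_j$ at all these thresholds. Chebyshev's inequality bounds the $j$-th failure probability by $5/(\delta^2\omega(1+\delta)^j)$, and summation proves the first claim. Under the additional assumption, each fixed term is $O(1/n)$, so dominated convergence proves the second. ∎

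## 4. Size Laws for Independent Features

### 4.1. Data Model and Distance Decomposition

Throughout this section, $n\to\infty$ and the entries of $X$ are independent. The entries of row $k$ are copies of a variable $\xi_k$ with a density, mean $\mu_k$, and variance $\sigma_k^2$. These laws may depend on $n$. We assume that, for a fixed $B$,
$$
\mathbb Ee^{\xi_k^2/B^2}\le2,\qquad \frac1p\sum_k\sigma_k^2\ge B^{-2},\qquad \frac p{(\log n)^3}\to\infty. \tag{4.1}
$$
Constants may depend on $B$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is.

We build the graphs from one of three versions of the columns, each with its own parameter $\tau$.

- *Raw:* use $x_i$, and set $\tau:=1$.
- *Normalized:* use $x_i/\|x_i\|_2$, as in the single-cell experiments of [17], and set $\tau:=\|\mu\|_2^2/\mathbb E\|x_1\|_2^2$.
- *Centered and normalized:* use $(x_i-\bar x)/\|x_i-\bar x\|_2$, where $\bar x$ is the sample mean. By translation invariance we take $\mu=0$, and we set $\tau:=0$.

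For large $n$, the distances are almost surely positive and distinct, because any coincidence forces a nonzero polynomial in the entries to vanish.

Let $g_k(a):=\tau(a^2-\mathbb E\xi_k^2)-2\mu_k(a-\mu_k)$, and define
$$
\kappa:=1+\frac{\sum_k\mathbb Eg_k(\xi_k)^2}{\sum_k\sigma_k^4},\qquad 
\rho:=\frac{\kappa-1}{2\kappa+2},\qquad 
\beta:=\frac{1-\rho}{1+\rho}=\frac{\kappa+3}{3\kappa+1}.
$$
We call $\kappa$ the **effective kurtosis**. For raw columns it is the pooled kurtosis $\sum_k\mathbb E(\xi_k-\mu_k)^4/\sum_k\sigma_k^4$. For centered and normalized columns, $\kappa=1$ and $\rho=0$.

Set $V:=(2\kappa+2)\sum_k\sigma_k^4$. By (4.1), $V$ has order $p$ and $1-2\rho$ is bounded away from zero. Writing $x(k)$ for a coordinate of $x$, we apply Section 3 to
$$
Z(x,y):=G(x)+G(y)+R(x,y),\qquad G(x):=\frac{\sum_kg_k(x(k))}{\sqrt V},\qquad R(x,y):=-\frac{2\langle x-\mu,y-\mu\rangle}{\sqrt V}.
$$
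For independent columns, the three terms are uncorrelated and have variances $\rho$, $\rho$, and $1-2\rho$.

**Lemma 4.1 (Linearized Distances).** *For each preprocessing, there is a deterministic $\eta=o((\log n)^{-1/2})$ with the following property. An increasing affine map sends the squared distances to numbers $\widetilde Z_{ij}$ satisfying $\max_{i<j}|\widetilde Z_{ij}-Z_{ij}|\le\eta$ outside a negligible event.*

Fix $\ell=\ell_n\le\log n$ with $\sqrt{\log n}\ll\ell\ll p^{1/6}$, and a large constant $C_0$. Call $x$ *typical* if

- $|G(x)|\le\ell$ and $\sum_k|x(k)|^3\le C_0p$, and
- $\operatorname{Var}_yZ(x,y)$ and $\operatorname{Var}_yR(x,y)$ are within $\ell/\sqrt p$ of $1-\rho$ and $1-2\rho$, respectively.

Call a pair $(x,x')$ typical if both vectors are typical and $\operatorname{Cov}_y(Z(x,y),Z(x',y))$ is within $\ell/\sqrt p$ of $\rho$. Let $\Phi$ be the standard normal distribution function.

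**Lemma 4.2 (Gaussian Lower Tails).** *Outside a negligible event, all pairs of distinct columns are typical. Let $y,y',y''$ be independent columns. Uniformly over fixed typical vectors $x$, fixed typical pairs $(x,x')$, and $t\ge-\ell$,*
$$
\mathbb P(W\le t)=(1+o(1))\,\Phi(t/\sqrt v)
$$
*for each of the following choices.*

| $W$ | $v$ |
|---|---|
| $Z(y,y')$ | $1$ |
| $Z(y,y')-G(y'')$ | $1+\rho$ |
| $Z(x,y)-G(x)$ | $1-\rho$ |
| $R(x,y)$ | $1-2\rho$ |
| $Z(x,y)-G(x)+Z(x',y)-G(x')$ | $2$ |

Both lemmas are proved in Section SM1. For $t<-\ell$, both sides above are negligible. Consequently, for all thresholds and up to negligible additive errors,
$$
F(z)=(1+o(1))\Phi(z),\qquad q(x,z)=(1+o(1))\,\Phi\Bigl(\frac{z-G(x)}{\sqrt{1-\rho}}\Bigr), \tag{4.2}
$$
$$
\mathbb P\bigl(Z(x,y)\le z,\ Z(x',y)\le z'\bigr)\le(1+o(1))\,\Phi\Bigl(\frac{z-G(x)+z'-G(x')}{\sqrt2}\Bigr). \tag{4.3}
$$
These estimates determine the tree weight. Define
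$$
S_n^*:=\frac{\Gamma(1+\beta)}{2\sqrt\beta}\,\frac{n^{3-\beta}}{(4\pi\log n)^{(1-\beta)/2}}.
$$

**Proposition 4.3 (Asymptotic Tree Weight).** *(1) If $\liminf\rho>0$, then $MT/S_n^*\to1$ in probability. (2) If $\rho=0$, then $T\to\zeta(3)$ in probability.*

Section SM2 proves part (1) by showing that isolated vertices dominate (3.1). Section SM3 proves part (2), where tree components of every fixed size contribute.

### 4.2. The Kurtosis Law and the Effect of Centering

**Theorem 4.4 (Size of the Graph Sequence).** *Assume (4.1).*

*(1) For raw or normalized columns with $\liminf\kappa>1$,*
$$
\frac S{S_n^*}\to1\quad\text{and}\quad\frac{m_L}{2S_n^*}\to1\qquad\text{in probability.}
$$
*The exponent of $n$ in $S_n^*$ is $3-\beta=8\kappa/(3\kappa+1)$.*

*(2) For centered and normalized columns, $S/\binom n2\to\zeta(3)$ in probability.*

*Proof.* Changing every weight by at most $\eta$ changes each ordered MST weight by at most $\eta$, since the threshold graphs are interleaved. Outside a negligible event, Lemma 4.1 therefore gives
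$$
N(z_t-2\eta)\le|\mathcal E_t|\le N(z_t+2\eta). \tag{4.4}
$$
Applying (4.2) separately above and below $-3\sqrt{\log n}$ shows that, uniformly in $z$,
$$
F(z\pm2\eta)=(1+o(1))F(z)+O(n^{-4}). \tag{4.5}
$$
On the event (3.3), summation over $t$ yields
$$
(1-3\delta)\bigl((1-o(1))T-\omega-o(1)\bigr)\le\frac SM\le(1+3\delta)\bigl((1+o(1))T+\omega+o(1)\bigr).
$$
In case (1), $T$ grows polynomially by Proposition 4.3. Take $\omega=\log n$, let $\delta$ be arbitrarily small, and use (2.1) for $m_L$.

In case (2), $G=0$, so (4.2) verifies the additional assumption of Lemma 3.1. Both $\delta$ and $\omega$ may then be arbitrarily small constants. ∎

For Gaussian features, $\beta=3/5$, and the raw sequence has
$$
S\sim\frac{\Gamma(8/5)}{2\sqrt{3/5}\,(4\pi)^{1/5}}\;\frac{n^{12/5}}{(\log n)^{1/5}}\approx0.348\,\frac{n^{12/5}}{(\log n)^{1/5}}.
$$
If all features share a fixed law with nonzero mean, then $g_k$ is a nonconstant polynomial even after normalization, so $\kappa>1$. Normalization alone therefore never gives quadratic size for such data. It can lower or raise the exponent, as these values show.

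| Feature law | Raw | Normalized | Centered and normalized |
|---|---|---|---|
| Uniform on $[0,1]$ | $9/4$ | $44/19$ | $2$ |
| $\mathcal N(5,1)$ | $12/5$ | $2.3998$ | $2$ |
| Half-normal | $2.455$ | $2.263$ | $2$ |

### 4.3. Clustered Data and Scale Subsampling

The superquadratic growth persists when the data have cluster structure.

**Corollary 4.5 (Arbitrary Cluster Centers).** *Assume (4.1) and $\liminf\kappa>1$ for raw columns. Fix a partition of the sample indices into a fixed number of groups, of sizes $n_a$ with $n_a/n\to\pi_a>0$. Translate each group by an arbitrary deterministic vector, which may depend on $n$. For every $\delta>0$, with probability tending to one, the translated data satisfy*
$$
\sum_a\pi_a^2-\delta\le\frac S{S_n^*}\le\sum_a\pi_a^{1-\beta}+\delta .
$$

*Proof.* Standardize the translated squared distances by the affine map used for raw columns, and call the results $\widetilde Z_{ij}$. Within groups, $\widetilde Z_{ij}=Z_{ij}$. For a unit vector $e$ and any real $h$,
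$$
\|x_i-x_j+he\|_2^2\ge\|x_i-x_j\|_2^2-\langle x_i-x_j,e\rangle^2 .
$$
The last inner product is sub-Gaussian with bounded norm. Outside a negligible event, all pairs therefore satisfy $\widetilde Z_{ij}\ge Z_{ij}-\eta$ with $\eta=\ell^2/\sqrt V$.

It follows that the translated MST weights satisfy $\widetilde z_t\ge z_t-\eta$. Hence $|\mathcal E_t|\ge\sum_aN_a(z_t-\eta)$, where $N_a$ counts edges within group $a$. Lemma 3.1 for each group and (4.5) give $S\ge(\sum_a\pi_a^2-o(1))MT$ in probability.

Conversely, $|\mathcal E_t|\le N(\widetilde z_t+\eta)$. An MST also minimizes the sum of any nondecreasing function of the weights. Joining the MSTs of the groups therefore gives $\sum_tF(\widetilde z_t)\le\sum_aT_a+O(1)$, where $T_a$ is the weight (3.1) of group $a$. Proposition 4.3 gives $T_a/T=\pi_a^{1-\beta}+o(1)$ in probability, and Lemma 3.1 with (4.5) completes the proof. ∎

**Corollary 4.6 (Intermediate Scales).** *Under the assumptions of Theorem 4.4(1), fix $0<\delta<1/2$. In probability, $|\mathcal E_t|=n^{1+\rho+o(1)}$ uniformly for $\delta n\le t\le(1-\delta)n$.*

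*Proof.* For small fixed $h>0$, set $z_\pm:=-\sqrt{2(1-\rho\mp h)\log n}$. Since $G(x_1)$ has bounded variance, (4.2) gives $nq(x_1,z_+)\to\infty$ and $nq(x_1,z_-)\to0$ in probability. Thus $K(z_+)/n\to0$ by (3.2), while almost all vertices are isolated at $z_-$. With probability tending to one, all the stated $z_t$ lie in $[z_-,z_+]$. Since $F(z_\pm)=n^{-1+\rho\pm h+o(1)}$, the claim follows from (3.3), (4.4), and (4.5). ∎

For Gaussian features, the median graph thus has $n^{5/4+o(1)}$ edges. Any fixed positive fraction of the scales carries at least $n^{9/4-o(1)}$ edges.

## 5. Dependence on the Ambient Dimension

For Gaussian data, the dimension assumption can be removed at the level of exponents. For $3/5\le\gamma<1$ and $c>0$, define
$$
w_\gamma:=\frac{5\gamma-3}{(2\gamma-1)(1+\gamma)},\qquad 
\Lambda(\gamma):=\frac12\log\frac{(1-w_\gamma)^{1-\gamma}}{(1-\gamma w_\gamma)\bigl(1+(2\gamma-1)w_\gamma\bigr)},
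$$
$$
\theta(c):=\inf_{3/5\le\gamma<1}\bigl\{3-\gamma+c\Lambda(\gamma)\bigr\}.
$$

**Theorem 5.1 (Gaussian Exponent in Every Dimension).** *Let the columns be independent $\mathcal N(\mu,\sigma^2I_p)$ vectors, for any sequence $p=p(n)\ge1$. For raw columns,*
$$
\frac{\log S}{\log n}-\theta\Bigl(\frac p{\log n}\Bigr)\to0\qquad\text{in probability.}
$$
*The function $\theta$ is nondecreasing and concave, and $2<\theta(c)\le12/5$. Its limits at $0$ and $\infty$ are $2$ and $12/5$.*

The proof in Section SM4 uses bounds on Gaussian ball probabilities that are uniform in $p$. Evaluating the formula gives $\theta(0.1)\approx2.15$, $\theta(1)\approx2.33$, and $\theta(10)\approx2.38$. Most of the increase in the exponent has therefore occurred by $p=\log n$.

## 6. Conclusion

Selecting one scale per merger does not keep the pNMF graph sequence at quadratic size. For independent features in high dimension, the exponent is determined by an effective kurtosis and equals $12/5$ for Gaussian noise. Centering and normalizing the columns brings the size within a factor $\zeta(3)$ of its minimum.

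These results are asymptotic. They describe the per-scale sparse representation of [17] and are not lower bounds for every implementation. The $\zeta(3)$ law is proved for unclustered data, and we make no claim about how centering affects embedding quality. Strongly dependent features, including data near a low-dimensional manifold, remain to be studied.

---

# Supplementary Materials

## SM1. Linearization and Tail Estimates

We use Bernstein's inequality [16] in the following form. A sum of $p$ independent centered variables with bounded subexponential norms exceeds $c\ell\sqrt p$ in absolute value with probability at most $2e^{-c'\ell^2}$, which is negligible.

### SM1.1. Linearized Distances

*Proof of Lemma 4.1.* Let $D:=\mathbb E\|x_1\|_2^2$, which has order $p$. For $i\ne j$, write $\|x_i\|_2^2=D(1+a_i)$ and $\langle x_i,x_j\rangle=\|\mu\|_2^2+Db_{ij}$. Expansion gives
$$
\sqrt V\,Z_{ij}=D\bigl(\tau(a_i+a_j)-2b_{ij}\bigr).
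$$
Outside a negligible event, all $|a_i|$ and $|b_{ij}|$ are at most $\ell/\sqrt p$.

For raw columns, $r_{ij}^2=\mathbb Er_{ij}^2+\sqrt VZ_{ij}$ exactly. For normalized columns, the squared distance is
$$
2-\frac{2(\tau+b_{ij})}{\sqrt{(1+a_i)(1+a_j)}}=2-2\tau+\tau(a_i+a_j)-2b_{ij}+O(\ell^2/p).
$$

In the centered case, $\mu=0$ and $n^{-1/2}\sum_{j\ne i}x_j$ has independent, uniformly sub-Gaussian coordinates. Bernstein's inequality gives $\langle x_i,\bar x\rangle=D(1/n+O(\ell/\sqrt{np}))$ for all $i$ outside a negligible event. Averaging gives the same expansion for $\|\bar x\|_2^2$. The cosine $c_{ij}$ between centered columns therefore satisfies
$$
(1-1/n)c_{ij}=b_{ij}-1/n+O\bigl(\ell^2/p+\ell/\sqrt{np}\bigr),
$$
and the squared distance is $2-2c_{ij}$.

Since $D/\sqrt V=O(\sqrt p)$, all three cases hold with $\eta=C(\ell^2/\sqrt p+\ell/\sqrt n)=o((\log n)^{-1/2})$. ∎

### SM1.2. Gaussian Lower Tails

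*Proof of Lemma 4.2.* The conditional variances and covariance in the definition of typicality are $V^{-1}$ times sums of independent quadratic polynomials in the coordinates. Their means are $1-\rho$, $1-2\rho$, and $\rho$. Bernstein's inequality controls them and $G$.

Some coordinate of a column exceeds $p^{1/6}$ in absolute value with probability at most $2pe^{-p^{1/3}/B^2}$. After truncation at that level, the cubes are bounded by $\sqrt p$ and have bounded means and variances. Bernstein's inequality for bounded variables shows that their sum exceeds $C_0p$ with probability at most $e^{-c\sqrt p}$. Both probabilities are negligible, and a union bound proves the first claim.

For the tails we use Cramér's tilting argument [13]. Each listed variable has the form $\Sigma/\sqrt V$, where $\Sigma=\sum_kY_k$ has independent centered terms with
$$
|Y_k|\le C\alpha_k\bigl(1+y(k)^2+y'(k)^2+y''(k)^2\bigr),\qquad \alpha_k:=1+|x(k)|+|x'(k)|.
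$$
Here any vector absent from $W$ is omitted. Typicality gives $\sum_k\alpha_k^3=O(p)$, so $\max_k\alpha_k=O(p^{1/3})$. For $0\le h=O(\ell/\sqrt p)$ we have $h\max_k\alpha_k\to0$, and hence
$$
\sum_k\mathbb E|Y_k|^3e^{h|Y_k|}=O(p).
$$
Since $\mathbb Ee^{-hY_k}\ge1$, the third absolute central moments also sum to $O(p)$ under the law $\mathbb P_h$ tilted by $e^{-h\Sigma}$.

Let $s^2:=\operatorname{Var}\Sigma$, which has order $p$. For $0\le u=O(\ell)$, take $h=u/s$. Taylor's theorem gives
$$
\log\mathbb Ee^{-h\Sigma}=\frac{u^2}2+O\Bigl(\frac{u^3}{\sqrt p}\Bigr),\qquad 
\mathbb E_h\Sigma=-su+O(u^2),\qquad 
\operatorname{Var}_h\Sigma=s^2+O(u\sqrt p).
$$
By the Berry–Esseen theorem, the $\mathbb P_h$-distribution function of $U:=\Sigma/s+u$ is uniformly within $O((1+u^2)/\sqrt p)$ of $\Phi$. The function $a\mapsto e^{ua}\mathbf 1_{a\le0}$ has total variation at most $2$, and $e^{u^2/2}\Phi(-u)\ge c/(1+u)$. Therefore,
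$$
\mathbb P(\Sigma\le-su)=e^{-u^2}\,\mathbb Ee^{-h\Sigma}\;\mathbb E_h[e^{uU};U\le0]=\Phi(-u)\Bigl(1+O\Bigl(\frac{(1+u)^3}{\sqrt p}\Bigr)\Bigr).
$$
For positive thresholds, Berry–Esseen applies directly. Finally, $s^2/V=v+O(\ell/\sqrt p)$, and replacing $s^2/V$ by $v$ changes the normal probability by a factor $1+O(\ell^3/\sqrt p)=1+o(1)$. ∎

## SM2. Tree Weight for Positive Correlation

*Proof of Proposition 4.3(1).* Passing to subsequences, we may assume that $\rho$ converges in $(0,1/2)$. Let $z^*$ have law $F$ and be independent of the sample. Set $Q:=nq(x_1,z^*)$ and $b:=\sqrt{2\log n}$.

**Step 1: The lower tail of $Q$.** Define $\psi(u):=\Phi(\sqrt\beta\,\Phi^{-1}(u))$ and $\psi_n:=\psi(1/n)$. Mills' ratio gives
$$
\psi(u)\sim\beta^{-1/2}u^\beta\bigl(4\pi\log(1/u)\bigr)^{-(1-\beta)/2}\qquad(u\to0),
$$
uniformly for $1/3\le\beta\le1$. The two sides are comparable on $(0,1/2]$. In particular, $S_n^*\sim M\,n\psi_n\Gamma(1+\beta)$.

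Let $Y:=(z^*-G(x_1))/\sqrt{1-\rho}$. The second row of Lemma 4.2 gives $\mathbb P(\Phi(Y)\le u)=(1+o(1))\psi(u)$ for $n^{-2}\le u\le1/2$. Together with (4.2), this yields
$$
\mathbb P(Q\le s)=(s^\beta+o(1))\psi_n\quad(s>0\text{ fixed}),\qquad 
\mathbb P(Q\le s)\le Cs^{(1+\beta)/2}\psi_n\quad(s\ge1). \tag{SM1}
$$
For the second bound with $s\le n/4$, compare with $\psi(2s/n)$ and use $\log n/\log(n/(2s))\le2s$. For $s>n/4$ it is trivial.

Fix $A>1$ and let $\mathcal W:=\{1/A\le Q\le A\}$. By (SM1),
$$
\mathbb E[e^{-Q};\mathcal W]=\psi_n\Bigl(\int_{1/A}^A\beta s^{\beta-1}e^{-s}\,ds+o(1)\Bigr), \tag{SM2}
$$
and the integral increases to $\Gamma(1+\beta)$ as $A\to\infty$. Moreover, if $x$ is typical and $1/A\le nq(x,z)\le A$, then (4.2) gives
$$
z-G(x)=-\bigl(\sqrt{1-\rho}+o(1)\bigr)b. \tag{SM3}
$$

**Step 2: Upper bound on the mean.** By (3.1) and (3.2), $\mathbb ET\le n\,\mathbb E|\mathcal C_1(z^*)|^{-1}$. We split the last expectation into four parts.

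The event $Q<1/A$ contributes at most $(A^{-\beta}+o(1))\psi_n$. By (3.2), (SM1), and a dyadic decomposition, the event $Q>A$ contributes at most
$$
\mathbb E[Q^{-1};Q>A]\le CA^{-(1-\beta)/2}\psi_n .
$$
On $\mathcal W$, vertex $1$ is isolated with conditional probability $(1-Q/n)^{n-1}=(1+o(1))e^{-Q}$, and this contribution is given by (SM2).

It remains to show that the contribution is $o(\psi_n)$ when $\mathcal W$ occurs and vertex $1$ has a neighbor. Atypical columns contribute a negligible amount. If $G(x_1)<0$, then (SM3) forces $z^*\le-(\sqrt{1-\rho}+o(1))b$. This has probability at most $n^{-(1-\rho)+o(1)}=o(\psi_n)$, because $1-\rho>\beta$.

Suppose instead that $G(x_1)\ge0$, and set $c_1:=(\sqrt{1-\rho}-\sqrt{1-2\rho})/2$. By (SM3), a neighbor $j$ with $G(x_j)>-c_1b$ must satisfy
$$
R(x_1,x_j)\le-\bigl(\sqrt{1-2\rho}+c_1+o(1)\bigr)b .
$$
Given $(x_1,z^*)$, the fourth row of Lemma 4.2 bounds the probability of this event by $n^{-1-c_1}$ for each $j$. Such neighbors therefore contribute $O(n^{-c_1}\psi_n)$.

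Every other neighbor satisfies $z^*-G(x_j)\ge-(\sqrt{1-\rho}-c_1+o(1))b$, so $q(x_j,z^*)\ge n^{-1+c_1}$ by (4.2). By Chernoff's inequality and a union bound, outside a negligible event every vertex satisfying this last inequality has degree at least $n^{c_1}/2$. Then $|\mathcal C_1(z^*)|\ge n^{c_1}/2$, and the contribution is again $O(n^{-c_1}\psi_n)$.

Letting $A\to\infty$ shows that $T_n':=T/(n\psi_n\Gamma(1+\beta))$ satisfies $\limsup\mathbb ET_n'\le1$.

**Step 3: Lower bound in probability.** Define
$$
D_i:=\int\mathbf 1\bigl\{i\text{ is isolated at }z,\ 1/A\le nq(x_i,z)\le A\bigr\}\,dF(z).
$$
Then $T\ge\sum_iD_i-1$ and $\mathbb ED_1=(1+o(1))\mathbb E[e^{-Q};\mathcal W]$.

Consider a typical pair $(x_1,x_2)$ and thresholds for which $q_1:=q(x_1,z)$ and $q_2:=q(x_2,z')$ lie in $[1/(An),A/n]$. By (4.3) and (SM3), a new column is adjacent to both, at their respective thresholds, with probability at most $n^{-2(1-\rho)+o(1)}=o(1/n)$. Both vertices are therefore isolated with conditional probability at most $(1+o(1))e^{-nq_1-nq_2}$.

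Integration gives $\mathbb ED_1D_2\le(1+o(1))(\mathbb ED_1)^2$. Since $0\le D_1\le1$ and $n\mathbb ED_1\to\infty$, Chebyshev's inequality yields $\sum_iD_i/(n\mathbb ED_1)\to1$ in probability. As $A$ is arbitrary, $\mathbb E(1-T_n')_+\to0$. Combining this with Step 2,
$$
\mathbb E|T_n'-1|=\mathbb ET_n'-1+2\,\mathbb E(1-T_n')_+\to0 . \qquad∎
$$

## SM3. Tree Weight for Zero Correlation

*Proof of Proposition 4.3(2).* Let $K_\lambda$ be the component count at the $\lambda/n$ quantile of $F$, so that $T=n^{-1}\int_0^n(K_\lambda-1)\,d\lambda$. Here $G=0$. For fixed $c>0$, (4.2) and (4.3) give two estimates, uniformly for $c\le\lambda\le n^{0.9}$. A new column is adjacent to a given typical vector with probability $(1+o(1))\lambda/n$. It is adjacent to both members of a typical pair with probability at most $(\lambda/n)^2n^{o(1)}$.

**Step 1: Bounded $\lambda$.** Fix $\lambda>0$ and $j\ge1$. Integrating out leaves shows that a given tree on $j$ vertices is present with probability $(1+o(1))(\lambda/n)^{j-1}$. A given connected unicyclic graph on these vertices is present with probability at most $n^{-j+o(1)}$: integrate out the leaves, then one cycle vertex, then the remaining path. By Cayley's formula, the $j$ vertices induce a connected graph with probability $(1+o(1))j^{j-2}(\lambda/n)^{j-1}$.

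Given $j$ pairwise typical columns, no other column is adjacent to them with probability $(1+o(1))e^{-j\lambda}$. The expected number of components of size $j$ is thus $(k_j(\lambda)+o(1))n$, where
$$
k_j(\lambda):=\frac{j^{j-2}\lambda^{j-1}e^{-j\lambda}}{j!}.
$$
Disjoint vertex sets induce independent graphs, so the same calculation with $2j$ columns shows that the variance is $o(n^2)$. At most $n/J$ components have more than $J$ vertices. Hence $K_\lambda/n\to\sum_jk_j(\lambda)$ in probability. By bounded convergence, the integrals over each fixed interval $[0,A]$ converge in $L^1$. Moreover, $\int_0^\infty k_j=j^{-3}$.

**Step 2: Intermediate $\lambda$.** Let $1\le\lambda\le n^{0.46}$, and split the vertices other than $1$ into two nearly equal halves. With probability at least $1-e^{-c\lambda}$, up to a negligible error, vertex $1$ has at least $k:=\lceil\lambda/4\rceil$ neighbors in the first half, and they are pairwise typical. By Bonferroni's inequality, a new column is adjacent to one of the first $k$ with probability at least
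$$
(1-o(1))\frac{k\lambda}n-\Bigl(\frac{k\lambda}n\Bigr)^2n^{o(1)}\ge\frac{\lambda^2}{8n}.
$$
Applying the binomial estimate preceding (3.2) to the second half gives $\mathbb EK_\lambda/n\le C/\lambda^2$.

**Step 3: Connectivity.** Let $z$ be the threshold for $\lambda=n^{0.9}$. For a typical pair, put $W_1:=Z(x,y)$ and $W_2:=Z(x',y)$. Lemma 4.2 gives
$$
\begin{aligned}
\mathbb P(W_1\le z,\ W_2\le z)&\ge\mathbb P(W_1+W_2\le4z)-\mathbb P(W_1\le3z)-\mathbb P(W_2\le3z)\\
&=n^{-0.8+o(1)}-n^{-0.9+o(1)}.
\end{aligned}
$$
Outside a negligible event, every two vertices thus have a common neighbor, and the graph is connected.

Steps 2 and 3 and the monotonicity of $K_\lambda$ imply
$$
\frac1n\,\mathbb E\int_A^n(K_\lambda-1)\,d\lambda\le\frac CA+Cn^{0.9-0.92}+o(1).
$$
Letting $A\to\infty$ in Step 1 proves that $T\to\sum_jj^{-3}=\zeta(3)$. ∎

## SM4. The Gaussian Exponent

*Proof of Theorem 5.1.* We may take $\mu=0$ and $\sigma=1$. Apply Section 3 with $Z(x,y):=\|x-y\|_2^2/p$, so that $S=\sum_tN(z_t)$. Define
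$$
I(u):=\frac{u-1-\log u}2,\qquad 
j_w(u,s):=\frac12\Bigl(wu-\frac{ws}{1-w}-\log(1-w)\Bigr),\qquad 
J:=\sup_{0\le w<1}j_w .
$$

**Step 1: Ball probabilities.** For $\|x\|_2^2=pu$ and $s,\delta>0$, we claim that
$$
c_\delta e^{-(1+\delta)pJ(u,s)}\le q(x,s)\le e^{-pJ(u,s)}, \tag{SM4}
$$
where $c_\delta>0$ depends only on $\delta$. With $h=w/(2(1-w))$, we have $\mathbb Ee^{-h\|x-y\|_2^2}=(1-w)^{p/2}e^{-wpu/2}$. Markov's inequality gives the upper bound.

For the lower bound, recall that a centered quadratic polynomial $Y$ in Gaussian variables satisfies $\|Y\|_4\le3\|Y\|_2$ [10]. Hölder's inequality then gives $\mathbb EY_+=\mathbb E|Y|/2\ge\|Y\|_2/18$. Thus $\{Y\ge0\}$ and $\{Y\le0\}$ each have probability at least $c_0:=1/324$. This settles the case $s\ge1+u$.

Otherwise, the supremum defining $J$ is attained at the $w$ satisfying $s=(1-w)+u(1-w)^2$, and
$$
J=\tfrac12\bigl(uw^2-w-\log(1-w)\bigr)\ge\tfrac12uw^2+\tfrac14w^2 .
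$$
Under the tilted law $y\sim\mathcal N(wx,(1-w)I_p)$, the mean of $\|x-y\|_2^2$ is $ps$, so the ball has probability at least $c_0$. The log-likelihood ratio has mean $pJ$ and variance $pw^2/2+puw^2(1-w)\le2pJ$. Chebyshev's inequality and a change of measure give
$$
q(x,s)\ge\frac{c_0}2\exp\Bigl(-pJ-2\sqrt{pJ/c_0}\Bigr),
$$
which proves (SM4).

For every fixed $u_0$, we also have
$$
\mathbb P(\chi_p^2\le pu)\ge c\,e^{-(1+\delta)pI(u)}\ \ (u\le1),\qquad 
\mathbb P(\chi_p^2\ge pu)\ge c\,e^{-(1+\delta)pI(u)}\ \ (1\le u\le u_0), \tag{SM5}
$$
with $c=c(\delta,u_0)>0$. The first bound is (SM4) with $x=0$. The second follows by the same argument from the tilted law $\mathcal N(0,uI_p)$. Its log-likelihood ratio has mean $pI(u)$ and variance $p(u-1)^2/2=O(pI(u))$.

**Step 2: A variational identity.** For $a<1$, the maximum of $au/2-I(u)$ is $-\frac12\log(1-a)$, attained at $u=1/(1-a)$. Applying this twice gives
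$$
\max_{u,s>0}\bigl\{\gamma j_w(u,s)-I(u)-I(s/2)\bigr\}=\frac12\log\frac{(1-w)^{1-\gamma}}{(1-\gamma w)(1+(2\gamma-1)w)} .
$$
The derivative of the right side in $w$ has the sign of $w[(5\gamma-3)-(2\gamma-1)(1+\gamma)w]$, so its maximum is at $w_\gamma$. Consequently,
$$
\gamma J(u,s)\le\Lambda(\gamma)+I(u)+I(s/2), \tag{SM6}
$$
with equality at
$$
u_\gamma=\frac1{1-\gamma w_\gamma}\ge1,\qquad s_\gamma=\frac{2(1-w_\gamma)}{1+(2\gamma-1)w_\gamma}\le2 .
$$
The same sign calculation shows that $\Lambda(3/5)=0$ and $\Lambda>0$ on $(3/5,1)$. Since $1-w_\gamma=2(1-\gamma)^2/((2\gamma-1)(1+\gamma))$, we also have $\Lambda(\gamma)\to\infty$ as $\gamma\to1$. These facts give the stated properties of $\theta$, which is an infimum of nondecreasing affine functions. By equality in (SM6), $J(u_\gamma,s_\gamma)$ is continuous, vanishes at $\gamma=3/5$, and tends to infinity as $\gamma\to1$.

**Step 3: Upper bound.** Write $\theta_n:=\theta(p/\log n)$. Fix $0<\delta<1$ and set $\gamma':=\gamma(1-\delta)/(1+\delta)$. Let $z^*$ have law $F$, independently of the sample. Then $\|x_1\|_2^2/p$ and $z^*/2$ are independent copies of $\chi_p^2/p$. Chernoff's inequality gives $\mathbb P(pI(\chi_p^2/p)\ge t)\le2e^{-t}$, and hence $\mathbb Ee^{(1-\delta)pI(\chi_p^2/p)}\le2/\delta$. By (3.2), (SM4), and (SM6),
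$$
\mathbb ET\le n^{1-\gamma'}\,\mathbb Eq(x_1,z^*)^{-\gamma'}\le C_\delta\,n^{1-\gamma+2\delta}e^{p\Lambda(\gamma)} .
$$
The constant does not depend on $\gamma$, so $\mathbb ET\le C_\delta n^{\theta_n-2+2\delta}$. Markov's inequality and Lemma 3.1 with $\omega=\log n$ give $S\le n^{\theta_n+3\delta}$ with probability tending to one.

**Step 4: Lower bound.** Along a subsequence with $\theta_n\to2$, the bound $S\ge M$ suffices. We may therefore assume that $\theta_n\ge2+4\delta$ for a fixed, arbitrarily small $\delta>0$. Then $p/\log n$ is bounded away from zero.

Choose $\gamma$ such that $(u,s):=(u_\gamma,s_\gamma)$ satisfies $pJ(u,s)=(1+\delta)\log n$. This $\gamma$ stays away from $1$, so $u$ is bounded. Equality in (SM6) gives
$$
pI(u)+pI(s/2)=\gamma(1+\delta)\log n-p\Lambda(\gamma)\le(3-\theta_n+\delta)\log n .
$$
Set $\nu:=n\,\mathbb P(\|x_1\|_2^2\ge pu)$. By (SM5), $\nu F(s)\ge c\,n^{\theta_n-2-3\delta}$, and in particular $\nu\to\infty$.

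The number of columns with squared norm at least $pu$ is binomial with mean $\nu$. Since $J$ is nondecreasing in $u$, (SM4) shows that each such column has a neighbor at threshold $s$ with conditional probability at most $n^{-\delta}$. With probability tending to one, at least $\nu/2$ vertices are therefore isolated at $s$. On this event,
$$
T\ge(K(s)-1)F(s)\ge c'\,n^{\theta_n-2-3\delta}.
$$
Lemma 3.1 with $\omega=\log n$ now gives $S\ge c''n^{\theta_n-3\delta}$ with probability tending to one. Since $\delta$ is arbitrarily small, the theorem follows. ∎
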